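# Using one exponential inequality to choose the number of neighbors in the restricted Delaunay complex

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $n$ independent points be drawn from a density on $\mathbb R^d$ that is bounded away from zero and infinity on its compact support $S$. Suppose that $S$ fills a fixed proportion of every small ball centered in it. A theorem of Aaron states that the Delaunay complex restricted to $k$-nearest neighbors eventually contains the Delaunay complex restricted to $S$, for an explicit $k$ of order $\ln n$, and that any additional simplices lie near the boundary. We give a short proof based on one inequality for pairs of nested balls. It covers the six assertions of the theorem together, and it gives the almost sure inclusion with less than half the original number of neighbors. Under Aaron's hypothesis on the volume of the boundary layers, the same inequality yields her rate $(\ln n/n)^{1/d}$ for estimating $S$.

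**key words:** Delaunay complex, Nearest neighbors, Support estimation.

## 1 Introduction, hypotheses and notations

### 1.1 Introduction

Let $X_1,X_2,\dots$ be independent points of $\mathbb R^d$ with density $f$ and support $S$, and let $X=\{X_1,\dots,X_n\}$. A set is called *unoccupied* if it contains no point of $X$.

A simplex with vertices in $X$ belongs to the Delaunay complex $D(X)$ when its vertices lie on the boundary of an unoccupied open ball. It belongs to the restricted complex $D_S(X)$ of Edelsbrunner and Shah [6] when such a ball can be centered in $S$ (radius zero is allowed for a vertex). Under their closed ball property, $D_S(X)$ is homeomorphic to $S$. Its construction requires knowing $S$, so Aaron [1] introduced a substitute that depends only on the data.

**Definition 1.** The complex $D_k(X)$ consists of the simplices of $D(X)$ whose edges all belong to the $k$-nearest neighbor graph of $X$.

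In this graph one may join two points when either is among the $k$ nearest neighbors of the other, or only when both are. Our proofs hold for both conventions.

The main theorem of [1] compares $D_k(X)$ with $D_S(X)$. The argument given there first bounds the radius of unoccupied balls, and then separately bounds the number of observations in larger balls. It uses five lemmas and two corollaries, including eight probability estimates that distinguish two modes of convergence and two classes of densities. We know of no other proof. All references are to the first version of [1], as its later revision was not available to us.

Several neighboring questions have been studied. Andersson, Giesen, Pauly and Speckmann [2] bound the number of nearest neighbors needed to capture the restricted Delaunay neighbors in a deterministic, locally uniform sample of a surface. The largest distance from a point of $S$ to a random sample is bounded by Cuevas and Rodríguez-Casal [4]. Penrose [8] obtains exact strong laws for that distance, and for its $k$-th neighbor analogue, in smooth domains and convex polytopes. We do not use these results.

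Our approach is to treat "this ball is unoccupied and that larger ball is crowded" as a single event, whose probability is controlled by the ratio of the two masses. Estimates of this kind were used by Balister, Bollobás, Sarkar and Walters [3] for the connectivity of nearest neighbor graphs. We combine this idea with two classical devices: rounding to a grid, and the supermartingale form of Chernoff's method (see [7]). The geometric steps are adapted from [1, Lemmas 4, 5, 7 and Corollary 4] and are proved again here.

Section 2 proves the main theorem. Section 3 deduces the rate of support estimation, which is the second theorem of [1].

### 1.2 Hypotheses and notations

We write $V$ for volume, $\mathcal B(x,r)$ for the open ball (empty if $r\le0$), and $\theta_d=V(\mathcal B(0,1))$. For a Borel set $A$, let $\mu(A)=\int_Af$, and let $N(A)$ be the number of $i\le n$ with $X_i\in A$. For a complex $D$, the set of its simplices having a vertex in $A$ is written $D|_A$. Finally,
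$$S_t^-=\{x\in S:\mathcal B(x,t)\subset S\},\qquad S_t^+=\bigcup_{x\in S}\mathcal B(x,t).$$

We always assume the following.

- **H1:** $S$ is compact.
- **H2:** There are $\alpha\in(0,1]$ and $\nu>0$ such that $V(\mathcal B(x,r)\cap S)\ge\alpha\theta_dr^d$ for all $x\in S$ and $0<r<\nu$.
- **H3:** $f_0=\inf_Sf>0$ and $f_1=\sup_Sf<\infty$.

Section 3 needs one more hypothesis.

- **H4:** For some constant $s$, both $V(S_t^+\setminus S)$ and $V(S\setminus S_t^-)$ are equivalent to $st$ as $t\to0$.

These follow from hypotheses P1, P2, P5 and P3 of [1], respectively. By the *continuous case* we mean that, in addition, $f$ restricted to $S$ is uniformly continuous. Put
$$\rho_n=\left(\frac{\ln n}{f_0\theta_d\alpha n}\right)^{1/d},\qquad K=\begin{cases}2^d/\alpha&\text{in the continuous case,}\\[2pt] 2^df_1/(\alpha f_0)&\text{otherwise.}\end{cases}$$
Then $K\ge2$. By H2 and H3, for fixed $c>0$ and large $n$,
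$$n\mu(\mathcal B(x,c\rho_n))\ge c^d\ln n\qquad\text{for all }x\in S.\tag{1}$$

*Eventually* means: almost surely, for all but finitely many $n$. All $O(\cdot)$ and $o(\cdot)$ bounds are deterministic and uniform over the balls considered.

Besides the Borel–Cantelli lemma, we use the standard maximal inequality of Ville [9]: a nonnegative supermartingale with $M_0=1$ satisfies $P(\sup_nM_n\ge t)\le1/t$ for all $t>0$.

## 2 A sufficient number of neighbors

**Theorem 1.** *Assume H1–H3 and fix $c>1$. Eventually:*

*(a) $D_S(X)\subset D_k(X)$ for every $k\ge K\ln n$;*

*(b) $D_k(X)|_{S^-_{c\rho_n}}\subset D_S(X)|_{S^-_{c\rho_n}}$ for every $k$.*

This contains all of [1, Theorem 1]. The threshold used there is
$$k_n^*=\frac{f_1}{f_0}\,\frac2\alpha\,(2^d+\alpha2^{d/2})\ln n,$$
with the factor $f_1/f_0$ dropped in the continuous case. Either way, $k_n^*>2K\ln n$.

- Assertions (i) and (i′) state the inclusion in (a) almost surely, for $k\ge k_n^*$.
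- Assertions (ii) and (ii′) state it with probability tending to one, for $k\ge ck_n^*/2$.
- Assertion (iii) is (b) with $c=2^{1/d}$.
- Assertion (iv) states (b) with probability tending to one.

All six follow, since a property that holds eventually has probability tending to one.

We start with the only probabilistic estimate of the proof. We use the convention $0^0=1$.

**Lemma 1.** *Fix $L>0$ and $0\le a\le1\le b$. Eventually,*
$$a^{N(A)}\,b^{N(B)}\le n^{1+o(1)}\exp\big\{n(b-1)\mu(B)-nb(1-a)\mu(A)\big\}\tag{2}$$
*for all open or closed balls $A\subset B$ such that $B$ has its center in $S$ and radius at most $L\rho_n$.*

*Proof.* For a bounded measurable function $g\ge0$, set
$$M_n(g)=\exp\Big\{-n\int(g-1)\,d\mu\Big\}\prod_{i=1}^ng(X_i).$$
Inequality (2) says that $M_n(g)\le n^{1+o(1)}$ for $g=a^{\mathbf 1_A}b^{\mathbf 1_B}$.

**First step: rounding.** Let $2^{j-1}<n\le2^j$ and $\delta=2^{-j/d}$, so that $\rho_n/\delta$ is of order $j^{1/d}$. Round the radii of $A$ and $B$, and the coordinates of their centers, to the nearest multiples of $\delta$. Then decrease the first radius by $2d\delta$ and increase the second by $2d\delta$. This gives open balls $A'\subset A$ and $B'\supset B$, so that $g'=a^{\mathbf 1_{A'}}b^{\mathbf 1_{B'}}\ge g$.

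The difference $g'-g$ is at most $b$. It vanishes outside $(A\setminus A')\cup(B'\setminus B)$, a set of volume $O(\delta\rho_n^{d-1})=o(\ln n/n)$. Since $f\le f_1$,
$$M_n(g)\le M_n(g')\exp\Big\{n\int(g'-g)\,d\mu\Big\}\le n^{o(1)}M_n(g').$$

Let $G_j$ be the deterministic set of all functions $g'$ obtained in this way for $2^{j-1}<n\le2^j$. As $S$ is bounded, the center of $B'$ has $O(2^j)$ possible positions. Given this center, each of the other $d+2$ parameters has $O(j^{1/d})$ possible values. Hence $|G_j|=O(2^jj^3)$.

**Second step: a union bound.** For fixed $g'$, the variable $M_n(g')$ is a product of $n$ independent nonnegative factors of mean $ue^{1-u}\le1$, where $u=\int g'\,d\mu$. It is therefore a supermartingale in $n$, and Ville's inequality gives
$$P\Big(\max_{g'\in G_j}\sup_nM_n(g')\ge j^2|G_j|\Big)\le j^{-2}.$$
Almost surely, only finitely many of these events occur. Since $j^2|G_j|\le n^{1+o(1)}$ for $2^{j-1}<n\le2^j$, the first step gives (2). $\square$

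**Corollary 1.** *Fix $c>1$. Eventually, every ball $\mathcal B(x,c\rho_n)$ with $x\in S$ contains an observation.*

*Proof.* Take $a=0$, $b=1$ and $A=B=\mathcal B(x,c\rho_n)$. If this ball is unoccupied, (1) and (2) give $1\le n^{1-c^d+o(1)}$, which fails for large $n$. $\square$

*Proof of Theorem 1(a).* Let $[X_i,X_j]$ be an edge of $D_S(X)$. Its endpoints lie on the boundary of an unoccupied ball $A=\mathcal B(z,r)$ with $z\in S$. By Corollary 1, eventually $r<2\rho_n$ for all such balls. Let $B$ be the closed ball with center $X_i$ and radius $2r$. It contains $A$ and $X_j$.

By H2,
$$\frac{\mu(B)}{\mu(A)}\le\frac{2^d}{\alpha}\cdot\frac{\sup_{B\cap S}f}{\inf_{B\cap S}f}\le K+o(1).$$
Indeed, the ratio of the supremum to the infimum is always at most $f_1/f_0$, and it tends uniformly to $1$ in the continuous case.

Apply Lemma 1 with $L=4$, $a=0$ and $b=K/(K-1)$. Since $N(A)=0$ and $n\mu(A)=O(\ln n)$, we obtain
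$$b^{N(B)}\le n^{1+o(1)}\exp\Big\{\frac{n(\mu(B)-K\mu(A))}{K-1}\Big\}\le n^{1+o(1)}.$$
The constant $\ln b=-\ln(1-1/K)$ is strictly larger than $1/K$. So eventually $N(B)<K\ln n\le k$, for all edges at once.

The ball $B$ contains every observation that is at least as close to $X_i$ as $X_j$ is. Thus $X_j$ is among the $k$ nearest neighbors of $X_i$. The same holds with $i$ and $j$ exchanged. Every simplex of $D_S(X)$ therefore belongs to $D_k(X)$. $\square$

Part (b) rests on a deterministic fact.

**Lemma 2.** *Suppose that every ball $\mathcal B(y,t)$ with $y\in S$ contains an observation. Then every simplex of $D(X)$ that meets $S_t^-$ belongs to $D_S(X)$.*

*Proof.* Let $x\in S_t^-$ be a point of the simplex, and let $\mathcal B(z,r)$ be an unoccupied ball with the vertices on its boundary. By convexity, $|x-z|\le r$.

Suppose that $z\notin S$. Then $|x-z|\ge t$, so the segment $[x,z]$ has a point $y$ with $|x-y|=t$. As $S$ is closed and contains $\mathcal B(x,t)$, we have $y\in S$. But $|y-z|+t=|x-z|\le r$, so $\mathcal B(y,t)\subset\mathcal B(z,r)$ is unoccupied. This contradiction shows that $z\in S$. $\square$

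*Proof of Theorem 1(b).* By Corollary 1, Lemma 2 eventually applies with $t=c\rho_n$. It remains only to recall that $D_k(X)\subset D(X)$. $\square$

*Remark 1.* Treating the two balls together also avoids an incorrect estimate in [1]. Take $f$ uniform, and a ball of radius $2(2+\varepsilon)^{1/d}\rho_n$ around a fixed interior point. Its count $N$ is binomial with mean $m=(2+\varepsilon)2^d\alpha^{-1}\ln n$. With $\eta=\alpha2^{-d/2}$, the third point of [1, Lemma 1] asserts, by Gaussian approximation, that $P(N\ge(1+\eta)m)=O(n^{-2-\varepsilon})$. However, Stirling's formula and the bound $(1+\eta)\ln(1+\eta)-\eta\le\eta^2/2$ give
$$P\big(N=\lceil(1+\eta)m\rceil\big)=e^{-m[(1+\eta)\ln(1+\eta)-\eta]+o(\ln n)}\ge n^{-(2+\varepsilon)\alpha/2+o(1)},$$
which is much larger. Our proof needs an upper bound on $N(B)$ only when $B$ contains a large unoccupied ball.

## 3 Estimating the density support

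We now identify $D_k(X)$ with the union of its simplices, and write $\Delta$ for the symmetric difference. We use a basic property of Delaunay complexes [5]: for $n\ge d+1$ points in general position, the simplices of $D(X)$ cover the convex hull of $X$. General position holds almost surely, since the sample has a density.

**Theorem 2.** *Assume H1–H4. Let $K\ln n\le k_n\le C\ln n$ for large $n$, where $C$ is a constant, and put $L=(2C+2)^{1/d}$. For each $c>1$, eventually*
$$S^-_{c\rho_n}\subset D_{k_n}(X)\subset S^+_{L\rho_n}.$$
*Consequently, almost surely,*
$$\limsup_{n\to\infty}\Big(\frac n{\ln n}\Big)^{1/d}V\big(D_{k_n}(X)\,\Delta\,S\big)\le\frac{(1+L)s}{(f_0\theta_d\alpha)^{1/d}}.$$

Taking $k_n=\lceil k_n^*\rceil$, with either value of $k_n^*$, gives both assertions of [1, Theorem 2].

*Proof.* **Inner inclusion.** Let $t=c\rho_n$ and $x\in S_t^-$. For every unit vector $u$, the point $x+tu$ is in $S$, so $\mathcal B(x+tu,t)$ contains an observation by Corollary 1. This ball lies in the half-space $\{y:(y-x)\cdot u>0\}$. Hence no hyperplane separates $x$ from $X$, and $x$ is in the convex hull of $X$. Thus $x$ lies in a simplex of $D(X)$. That simplex belongs to $D_S(X)$ by Lemma 2, and to $D_{k_n}(X)$ by Theorem 1(a).

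**Outer inclusion.** Apply Lemma 1 with $a=1/2$, $b=1$ and $A=B=\mathcal B(X_i,L\rho_n)$. By (1),
$$2^{-N(B)}\le n^{1-L^d/2+o(1)}=n^{-C+o(1)}.$$
Since $\ln2<1$, eventually $N(B)\ge C\ln n+1\ge k_n+1$ for every $i$. All edges of the $k_n$-nearest neighbor graph are then shorter than $L\rho_n$. Each simplex of $D_{k_n}(X)$ therefore lies in the ball of radius $L\rho_n$ around any of its vertices, and hence in $S^+_{L\rho_n}$.

**Volume.** By H4, the two inclusions give $V(D_{k_n}(X)\,\Delta\,S)\le(c+L+o(1))s\rho_n$. Let $c$ decrease to $1$ along a sequence. $\square$

## 4 Conclusion and further questions

Both theorems of [1] follow from inequality (2) and elementary geometry. The choice $(a,b)=(0,1)$ bounds the radius of unoccupied balls. The choice $(0,K/(K-1))$ bounds the neighbor rank of a restricted Delaunay edge. The choice $(1/2,1)$ bounds the length of nearest neighbor edges.

Two questions are not addressed here.

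- We have not determined the smallest constant that can replace $K$. The proof of Theorem 1(a) already works for every constant larger than $1/\ln(K/(K-1))$.
- The simulations in [1] suggest that $D_{k_n}(X)$ is homeomorphic to $S$ for large $n$ when $S$ is regular. This is not part of the theorems of [1], and we do not prove it.
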